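\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{myDef}{Definition}
\newtheorem{example}{Example}

\newcommand{\SP}{\mathit{SP}}
\newcommand{\MSP}{\mathit{MSP}}
\newcommand{\tr}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\Wup}{W^{\uparrow}_{(G,R)}}
\newcommand{\Acc}{\mathit{Acc}}

\begin{document}
\title{Rational and Automatic Supervisors for Maximally Permissive
Similarity Control of Infinite-State Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang et al.\ (arXiv:2407.08068) showed that every solvable similarity
control problem has a maximally permissive supervisor, even for
infinite state spaces, and left open how to describe such a supervisor
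by finite means. This paper shows that finite transducers suffice for
several standard classes of systems without silent moves. Suppose that
one of the plant and the specification is finite and the other is a
pushdown automaton or a Petri net, or that both are visibly pushdown
automata over the same event partition, or that both are one-counter
nets. If the problem is solvable, then one can compute a maximally
permissive supervisor whose states are words and whose transitions are
given by finite transducers. It can be chosen image-finite, and it can
be chosen automatic. The second choice rests on a general theorem:
every image-finite rational graph is simulation equivalent to an
automatic graph. A fixed visibly pushdown plant with a three-state
specification shows that the two properties cannot always be combined,
and that pushdown automata and Petri nets do not suffice as
supervisors. For this plant and varying finite specifications, it is
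undecidable whether a given finite supervisor is maximally permissive.
\end{abstract}

\section{Introduction}

In the theory of Ramadge and Wonham \cite{RW87}, a supervisor watches
the events of a plant and disables some of the controllable ones in
order to enforce a specification. Language inclusion ignores the
branching structure of a nondeterministic specification, so simulation
is often used instead. The resulting similarity control problem is to
find a supervisor under which the plant is simulated by the
specification. Kushi and Takai \cite{KT18} characterized its
solvability, and Takai \cite{Takai21} constructed a maximally
permissive supervisor for finite automata. Later work treats partial
observation \cite{LT22} and required events \cite{WZGZL26}.

Wang et al.\ \cite{WZGTZT} examined infinite state spaces. They found
that Takai's construction can fail when the specification is not
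image-finite, and they repaired it, so that every solvable problem has
a maximally permissive supervisor. The states of their supervisor are
arbitrary sets of pairs of plant and specification states. They leave
open how to represent it by finite means, and suggest pushdown automata
and rational rewriting of words as candidates. They also observe that
their tests for maximal permissiveness are effective only for finite
automata.

To our knowledge, earlier work does not settle these questions. In the
language-based theory, least restrictive pushdown supervisors can be
computed for finite plants and deterministic pushdown specifications
\cite{Griffin08,SSRN16}, while controllability is undecidable for two
deterministic context-free languages \cite{Masopust12}. In
verification, simulation is known to be decidable for many pairs of
infinite-state models \cite{ACJT96,AMSS13,KM10,Srba09,HLMT16}. For
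those models one can decide solvability, and a Turing machine can
compute the transitions of Takai's supervisor. The question is whether
a finite-state device can replace that machine.

The main contribution of this paper is a positive answer for rational
rewriting, together with a negative one for pushdown automata. Call an
automaton \emph{rational} if its states are words and its transitions
are given by finite transducers, and \emph{automatic} if the
transducers are synchronous. We prove the following.

\begin{enumerate}
\item Every solvable problem has an image-finite rational maximally
permissive supervisor, provided that the plant and the specification
have bounded branching and one initial state each, and that their safe
joint runs form a context-sensitive language
(Theorem~\ref{th-main}). For the classes listed in the abstract this
supervisor is computable (Corollary~\ref{cor-classes}). For
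deterministic specifications and arbitrary plants, we obtain a
necessary and sufficient condition (Corollary~\ref{cor-det}).

\item Every image-finite rational automaton is simulation equivalent
to an automatic one (Theorem~\ref{th-auto}). So in all these cases
there is also an automatic maximally permissive supervisor. Rational
and automatic graphs were known to have the same trace languages
\cite{MS01,Rispal02,CM06}, but trace equivalence is too weak for
similarity control.

\item For one visibly pushdown plant and a three-state specification,
every maximally permissive supervisor has doubly exponential branching
and an undecidable monadic second-order theory
(Theorem~\ref{th-lower}). It is therefore not a pushdown automaton,
not a Petri net, and not both image-finite and automatic. For this
plant and varying finite specifications, maximal permissiveness of
finite supervisors is undecidable (Theorem~\ref{th-undec}).
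\end{enumerate}

The obstacle to the positive results is copying. When the plant
branches, Takai's supervisor duplicates a stack or a marking, which a
finite transducer cannot do. For traces one can reserve enough room in
the initial state, as in \cite{CM06}. For simulation, however, a single
state must be prepared for runs of every length. Our constructions
create room while the system runs. The first adapts the global
rebuilding technique for dynamic data structures \cite{Overmars83}.
The second runs a guessed copy of the state next to the real one until
the guess has been checked.

Section~\ref{sec:prel} fixes the notation.
Section~\ref{sec:counter} gives the counterexample and the
undecidability theorem. Rational supervisors are constructed in
Section~\ref{sec:rational}. Section~\ref{sec:automatic} makes them
automatic and derives the synthesis results.
Section~\ref{sec:limits} discusses the assumptions, and
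Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

We follow the notation of \cite{WZGTZT}. An automaton
$G=(X,\Sigma,\longrightarrow,X_0)$ has a possibly infinite state set
$X$, a finite event set $\Sigma$, transitions $x\tr{\sigma}x'$ and a
nonempty set $X_0\subseteq X$ of initial states. Transitions extend to
words as usual. A word $s$ is a \emph{trace} of $x$ if $x\tr{s}x'$ for
some $x'$, and $L(G)$ is the set of traces of initial states. A state
is \emph{$s$-reachable} if $s$ leads to it from an initial state. The
automaton is \emph{image-finite} if each state has finitely many
successors, and has \emph{bounded branching} if there is a common bound
on their number. It is \emph{deterministic} if it has one initial state
and each state has at most one $\sigma$-successor for each $\sigma$.
The set of uncontrollable events is $\Sigma_{uc}\subseteq\Sigma$.

\textbf{Convention:} The letters $G$, $S$ and $R$ denote a plant, a
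supervisor and a specification, with state sets $X$, $Y$ and $Z$.
Unless stated otherwise, there are no silent moves and the supervisor
observes all events.

\begin{myDef}
The supervised plant $S||G$ has states $Y\times X$ and initial states
$Y_0\times X_0$, and $(y,x)\tr{\sigma}(y',x')$ holds iff
$y\tr{\sigma}y'$ and $x\tr{\sigma}x'$. The supervisor is
\emph{admissible} if, at each reachable state $(y,x)$, every
$\sigma\in\Sigma_{uc}$ that is enabled at $x$ is enabled at $y$.
\end{myDef}

\begin{myDef}\label{def-sim}
A relation $\Phi\subseteq X\times Z$ is a \emph{simulation} from $G$ to
$R$ if

(\ref{def-sim}-a) it relates each initial state of $G$ to some initial
state of $R$, and

(\ref{def-sim}-b) whenever $(x,z)\in\Phi$ and $x\tr{\sigma}x'$, there
is a transition $z\tr{\sigma}z'$ with $(x',z')\in\Phi$.

\noindent We write $G\sqsubseteq R$ if such a relation exists, and
$G\sqsubseteq_{uc}R$ if one exists when (\ref{def-sim}-b) is required
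only for $\sigma\in\Sigma_{uc}$. Automata that simulate each other are
\emph{simulation equivalent}.
\end{myDef}

We use freely that $S||G\sqsubseteq S$, and that $S\sqsubseteq S'$
implies $S||G\sqsubseteq S'||G$. The set $\SP(G,R)$ of \emph{solutions}
consists of the admissible supervisors $S$ with $S||G\sqsubseteq R$.
The set $\MSP(G,R)$ of \emph{maximally permissive} supervisors consists
of the solutions $S$ such that $S'||G\sqsubseteq S||G$ for every
solution $S'$. Let $\Wup$ be the greatest subset of $X\times Z$ that
satisfies (\ref{def-sim}-b) for all $\sigma\in\Sigma_{uc}$.

\begin{lemma}[\cite{KT18}; see {\cite[Section II]{WZGTZT}}]
\label{lem-proj}
$\SP(G,R)\neq\emptyset$ iff $G\sqsubseteq_{uc}R$. Moreover, let $S$ be
admissible and let $\Phi$ be a simulation from $S||G$ to $R$. If
$((y,x),z)\in\Phi$ and $(y,x)$ is reachable, then $(x,z)\in\Wup$.
\end{lemma}

A relation on words is \emph{rational} if it is accepted by a
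nondeterministic finite transducer. Rational relations have regular
domains and are effectively closed under union, concatenation, star,
composition and restriction to regular sets \cite{Berstel79}. The
\emph{convolution} $v_1\otimes\dots\otimes v_k$ writes $k$ words on
parallel tracks, padding the shorter ones on the right. A relation is
\emph{synchronous} if the convolutions of its tuples form a regular
language. Relations that are first-order definable from synchronous
ones are effectively synchronous \cite{KN95}.

\begin{myDef}[\cite{Morvan00,KN95}]
An automaton is \emph{rational} if its states and its initial states
form regular languages and each relation $\tr{\sigma}$ is rational. It
is \emph{automatic} if, in addition, each $\tr{\sigma}$ is synchronous.
\end{myDef}

A language is context-sensitive if it is accepted in nondeterministic
linear space. An \emph{evaluator} for $K\subseteq\Delta^*$ is an
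image-finite rational automaton over the event set $\Delta$ with one
initial state, together with a regular set $\Acc$ of states, such that
a nonempty word $w$ belongs to $K$ iff some state in $\Acc$ is
$w$-reachable.

\begin{proposition}\label{prop-cs}
(\ref{prop-cs}-a) If $S$ is rational, then $L(S)$ is context-sensitive
\cite{MS01}.

(\ref{prop-cs}-b) For each context-sensitive language one can construct
an evaluator \cite[Table 1 and result 4.6]{CM06}.
\end{proposition}

Finally we recall the models to which our results will be applied. A
\emph{pushdown automaton} has finitely many rules
$p\gamma\tr{\sigma}q\alpha$, which change the control state from $p$ to
$q$ and replace the top stack symbol $\gamma$ by the word $\alpha$. Its
states are its configurations, and it starts with one symbol on the
stack. It is \emph{visibly pushdown} if the events are partitioned into
calls, internal events and returns, whose rules have $|\alpha|=2$, $1$
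and $0$ respectively \cite{Srba09}. The states of a labeled
\emph{Petri net} are its markings. A \emph{one-counter net} has a
finite control and one nonnegative counter that cannot be tested for
zero.

\section{A Counterexample}\label{sec:counter}

Visibly pushdown automata can be determinized, so one might expect
Takai's subset construction to give a pushdown supervisor for a visibly
pushdown plant. This section shows that no construction does. The plant
below hides its stack contents from the supervisor, which is also the
source of undecidability in pushdown module checking \cite{ALMSV13}.

Fix a deterministic Turing machine $\mathcal M$ with a one-way infinite
tape. Call an input $m$ \emph{unbounded} if $\mathcal M$ visits
infinitely many cells on $m$, and \emph{bounded} otherwise. We choose
$\mathcal M$ so that this property is undecidable: take a machine with
an undecidable halting problem and let it visit a fresh cell after each
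step. Let $A$ consist of the tape letters, of which there are at least
two including the blank $\square$, and of the pairs of a machine state
and a tape letter. A \emph{configuration} is a word over $A$ with
exactly one such pair, and it is \emph{critical} if the pair is its
last letter. Write $w\vdash w'$ for a step between configurations of
equal length. The initial configurations for $m$ are the words in
$\iota_m\square^*$, where $\iota_m$ is computable from $m$.

\begin{example}\label{ex-main}
Let $C=\{c_0,c_1\}$, $\Sigma=\{a,b,u_0,u_1\}\cup A\cup C$ and
$\Sigma_{uc}=\{u_0,u_1\}$. A \emph{query} is a word in $A^*C$. A
\emph{conflict} is a pair of queries of one of the forms

(C1) $(wc_0,wc_1)$ with $w\in A^*$;

(C2) $(wc_1,w'c_0)$ with $w\vdash w'$;

(C3) $(wc_1,wc_1)$ with $w$ critical.

\noindent The two queries of a conflict $(v_0,v_1)$ have the same
length, and the words $v_0\otimes v_1$ form a regular language over
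$P=(A\times A)\cup(C\times C)$. Let $\mathcal D$ be a complete
deterministic finite acceptor for its reversal.

The plant $G$ has stack alphabet $P\cup\{\#\}$. Its control states are
those of $\mathcal D$, a state $q_J$ for each $J\subseteq\{0,1\}$, and
$q_{\mathit{err}}$. It starts in the initial state of $\mathcal D$ with
stack $\#$, and has the following moves.
\begin{itemize}
\item In a state of $\mathcal D$, the event $a$ pushes any letter of
$P$ and feeds that letter to $\mathcal D$.
\item In an accepting state of $\mathcal D$, the event $b$ leads to
$q_{\{0,1\}}$.
\item In $q_J$ with top symbol $(\gamma_0,\gamma_1)$, each event
$\gamma\in A\cup C$ pops that symbol. If $\gamma$ and $\gamma_0$ are
both in $A$ or both in $C$, the next state is $q_{J'}$ with
$J'=\{i\in J:\gamma_i=\gamma\}$. Otherwise it is $q_{\mathit{err}}$.
\item The configuration $q_J\#$ has a $u_i$-loop for each $i\in J$.
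Every configuration with control state $q_{\mathit{err}}$ has both a
$u_0$-loop and a $u_1$-loop.
\end{itemize}
Thus $G$ is visibly pushdown. Its $a^{n+1}b$-reachable states are the
configurations
\[
x(v_0,v_1)=q_{\{0,1\}}(v_0\otimes v_1)\#,
\]
where $(v_0,v_1)$ is a conflict of length $n+1$. By (C1), such states
exist for every $n\geqslant0$. From $x(v_0,v_1)$, each query $v$ of
length $n+1$ leads to $q_J\#$ with $J=\{i:v_i=v\}$. Each query of
another length has a prefix that leads to $q_{\mathit{err}}$.

The specification $R$ has the initial state $z$ and two more states
$z^0$ and $z^1$. For $i=0,1$, its transitions are
\[
z\tr{a}z,\quad z\tr{b}z^i,\quad
z^i\tr{\sigma}z^i\ \ (\sigma\in A\cup C\cup\{u_i\}).
\]
So $R$ must decide at $b$ which of $u_0$ and $u_1$ to allow. The
initial state of $G$ enables no uncontrollable event, and hence
$G\sqsubseteq_{uc}R$.
\end{example}

For the rest of this section, $G$ and $R$ are as in
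Example~\ref{ex-main}.

\begin{lemma}\label{lem-sound}
Let $S\in\SP(G,R)$ and let $y$ be $a^{n+1}b$-reachable in $S$. Then
every query that is a trace of $y$ has length $n+1$, and no conflict
has both of its queries among the traces of $y$.
\end{lemma}

\begin{proof}
Let $(v_0,v_1)$ be any conflict of length $n+1$. The state
$(y,x(v_0,v_1))$ is $a^{n+1}b$-reachable in $S||G$, so it is simulated
by $z^0$ or $z^1$. Hence one of $u_0,u_1$ occurs in none of its traces.
By admissibility, there is then an $i$ such that no trace of $y$ takes
$x(v_0,v_1)$ to a state that enables $u_i$. So no trace of $y$ leads to
$q_{\mathit{err}}$, which gives the first assertion. Also $v_i$ is not
a trace of $y$. Together with the first assertion, this gives the
second.
\end{proof}

Call $V\subseteq A^n$ \emph{closed} if it contains no critical
configuration, and $w\in V$ and $w\vdash w'$ imply $w'\in V$. In this
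case the set
\[
Q_{n,V}=\{wc_1:w\in V\}\cup\{wc_0:w\in A^n\setminus V\}
\]
does not contain both queries of any conflict. Define a supervisor
$S_*$ with initial state $t_0$ as follows. It has transitions
$t_n\tr{a}t_{n+1}$ for all $n$, and $t_{n+1}\tr{b}t_{n,V}$ for all
closed $V\subseteq A^n$. The state $t_{n,V}$ is the root of the tree of
prefixes of $Q_{n,V}$, and each leaf carries a $u_0$-loop and a
$u_1$-loop.

\begin{lemma}\label{lem-branch}
(\ref{lem-branch}-a) $S_*\in\SP(G,R)$.

(\ref{lem-branch}-b) Let $S\in\SP(G,R)$ and $S_*||G\sqsubseteq S$. Then
$S$ has an initial state from which, for every $n$, the word $a^{n+1}$
leads to a state with at least $2^{2^n}$ successors.
\end{lemma}

\begin{proof}
(a) Under $S_*$ the plant never enters $q_{\mathit{err}}$, and it
reaches a configuration $q_J\#$ only when $S_*$ is at a leaf. So $S_*$
is admissible. Suppose that $b$ leads to $(t_{n,V},x(v_0,v_1))$. There
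is an $i$ with $v_{1-i}\notin Q_{n,V}$. Then $u_{1-i}$ never occurs
afterwards, and $z^i$ simulates this state.

(b) Let $y_0$ be an initial state of $S$ that simulates the initial
state of $S_*||G$. Given $n$, let the plant push a conflict of length
$n+1$. The resulting state of $S_*||G$ is simulated by some $y$ with
$y_0\tr{a^{n+1}}y$. For each closed $V\subseteq A^n$, the state $y$
therefore has a $b$-successor $y_V$ whose traces include $Q_{n,V}$. By
(C1) and Lemma~\ref{lem-sound}, the states $y_V$ are pairwise distinct.
Every set of words of length $n$ over two fixed tape letters is closed,
because it contains no configuration. There are $2^{2^n}$ such sets.
\end{proof}

Next we associate a finite automaton $F_m$ with each input $m$. Let
$L_m$ be the set of queries $wc_j$ such that $|w|\geqslant|\iota_m|$,
and $j=1$ if $w\in\iota_m\square^*$. Take a complete deterministic
finite acceptor for $L_m$ with initial state $r_0$, and write $r\cdot v$
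for the state that it reaches from $r$ on $v$. The states of $F_m$ are
the initial state $f_0$, two states $f_1$ and $\top$, and the pairs
$(r,\gamma)$ with $\gamma\in A$. For all $r$ and all
$\gamma,\gamma'\in A$, it has the transitions
\begin{gather*}
f_0\tr{a}f_1,\qquad f_1\tr{a}f_1,\qquad f_1\tr{b}(r_0,\gamma),\\
(r,\gamma)\tr{\gamma}(r\cdot\gamma,\gamma').
\end{gather*}
If this list gives a state no $\sigma$-transition, we add one to
$\top$, with one exception: $(r,\gamma)$ has no $c_j$-transition when
$r\cdot c_j$ is accepting. In particular, $\top$ simulates every state
of every automaton over $\Sigma$.

\begin{lemma}\label{lem-Fm}
(\ref{lem-Fm}-a) If $m$ is unbounded, then $S\sqsubseteq F_m$ for every
$S\in\SP(G,R)$.

(\ref{lem-Fm}-b) If $m$ is bounded, then $S_*||G\not\sqsubseteq F_m$.
\end{lemma}

\begin{proof}
(a) It is enough to show that each $a^{n+1}b$-reachable state $y$ of
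$S$ is simulated by some $(r_0,\gamma)$. We claim that there is a word
$w\in A^n$ such that no trace of $y$ of the form $wc_j$ lies in $L_m$.
Suppose not. Then $n\geqslant|\iota_m|$, and the set $V$ of all
$w\in A^n$ for which $wc_1$ is a trace of $y$ contains the initial
configuration of length $n$. By Lemma~\ref{lem-sound} and (C3), it
contains no critical configuration. If $w\in V$ and $w\vdash w'$, then
$w'c_0$ is not a trace of $y$ by (C2), so $w'c_1$ is. Thus $V$ is
closed, and $\mathcal M$ never visits cell $n$ on input $m$. This
contradiction proves the claim.

Take $w$ as in the claim. Whenever $v\gamma$ is a prefix of the
infinite word $w\square\square\cdots$ and $y\tr{v}y'$, relate $y'$ to
$(r_0\cdot v,\gamma)$. Also relate every state to $\top$. In checking
(\ref{def-sim}-b), only a $c_j$-transition of such a $y'$ needs
attention. In that case $vc_j$ is a trace of $y$, so $|v|=n$ by
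Lemma~\ref{lem-sound}. Hence $v=w$ and $vc_j\notin L_m$, and $F_m$ can
move to $\top$.

(b) Choose $n\geqslant|\iota_m|$ larger than the number of cells
visited on $m$. Let $V$ consist of the configurations reachable from
the initial one of length $n$. Then $V$ is closed and
$Q_{n,V}\subseteq L_m$. If $S_*||G\sqsubseteq F_m$, then a state
$(t_{n,V},x(v_0,v_1))$ is simulated by some $(r_0,\gamma_1)$. Let it
perform $\gamma_1$. The answer of $F_m$ has the form
$(r_0\cdot\gamma_1,\gamma_2)$. Continue with $\gamma_2$, and so on,
until a word $w$ of length $n$ has been performed. Now $S_*||G$ can
perform the event $c_j$ with $wc_j\in Q_{n,V}$. But $F_m$ cannot,
because $wc_j\in L_m$.
\end{proof}

\begin{theorem}\label{th-lower}
For $G$ and $R$ as in Example~\ref{ex-main}, every $S\in\MSP(G,R)$ has
the following properties.

(\ref{th-lower}-a) From some initial state of $S$, for every $n$, a
state with at least $2^{2^n}$ successors is reachable in $n+1$ steps.
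In particular, $S$ does not have bounded branching, and $S$ is not both
image-finite and automatic.

(\ref{th-lower}-b) It is undecidable whether $S\sqsubseteq F$ for a
given finite automaton $F$. In particular, the monadic second-order
theory of $S$, with a predicate for the initial states, is undecidable.
\end{theorem}

\begin{proof}
We have $S_*||G\sqsubseteq S||G\sqsubseteq S$, so
Lemma~\ref{lem-branch} gives the lower bound. In an image-finite
automatic automaton a transition lengthens a state by at most a
constant, since otherwise pumping would give infinitely many
successors. So only $2^{O(n)}$ states can be reached in $n+2$ steps
from a fixed state (cf.\ \cite{Rispal02}). This proves (a).

By Lemma~\ref{lem-Fm}, $S\sqsubseteq F_m$ holds iff $m$ is unbounded.
The statement $S\sqsubseteq F$ can be written as a monadic second-order
sentence with one set variable for each state of $F$. This proves (b).
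\end{proof}

Part (a) excludes pushdown automata, Petri nets, and every other model
that applies one of finitely many deterministic rules per event. It
holds for arbitrary sets of initial states. Part (b) excludes pushdown
automata of any order even when silent moves are allowed and
contracted, since their transition graphs have decidable monadic
theories \cite{Caucal03,CW03}.

\begin{theorem}\label{th-undec}
For the fixed plant $G$ of Example~\ref{ex-main}, the following
problems are undecidable.

(\ref{th-undec}-a) Given a finite specification $R'$ and a finite
$S\in\SP(G,R')$, is $S\in\MSP(G,R')$?

(\ref{th-undec}-b) Given a finite specification $R'$ with
$G\sqsubseteq_{uc}R'$, does $\MSP(G,R')$ contain a finite automaton?
\end{theorem}

\begin{proof}
Let $R_m$ be the disjoint union of $R$ and $F_m$, with initial states
$z$ and $f_0$. Every state of $F_m$ enables $u_0$ and $u_1$, and
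$F_m||G\sqsubseteq F_m$. So $F_m\in\SP(G,R_m)$. For $S\in\SP(G,R_m)$
and $y_0\in Y_0$, let $S[y_0]$ be $S$ with $y_0$ as its only initial
state. Since $G$ has one initial state,
\begin{equation}\label{eq-cases}
S[y_0]||G\sqsubseteq F_m\quad\text{or}\quad S[y_0]\in\SP(G,R).
\end{equation}

Let $m$ be unbounded. By (\ref{lem-Fm}-a), the first alternative always
holds. So $S||G\sqsubseteq F_m$ for every $S\in\SP(G,R_m)$. Carrying
the plant state along in this simulation gives
$S||G\sqsubseteq F_m||G$. Hence $F_m\in\MSP(G,R_m)$.

Let $m$ be bounded and let $S\in\MSP(G,R_m)$. Since
$S_*\in\SP(G,R_m)$, we have $S_*||G\sqsubseteq S[y_0]||G$ for some
$y_0$. By (\ref{lem-Fm}-b) and \eqref{eq-cases},
$S[y_0]\in\SP(G,R)$. By (\ref{lem-branch}-b), $S$ is infinite. So both
questions, asked for $R_m$ and $F_m$, have a positive answer iff $m$ is
unbounded.
\end{proof}

\section{Rational Supervisors}\label{sec:rational}

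Rational automata can have doubly exponential branching
\cite[Section 2.3]{CM06}, so Theorem~\ref{th-lower} leaves room for
them. We first put Takai's construction in a form that records runs
instead of states.

\begin{myDef}\label{def-safety}
Let $G$ have one initial state $x_0$. An \emph{indexing} of $G$ is a
finite nonempty set $D_G$ with a partial map
$(x,\sigma,d)\mapsto x\cdot(\sigma,d)$, such that the
$\sigma$-successors of $x$ are exactly the defined values
$x\cdot(\sigma,d)$ with $d\in D_G$.

Given indexings of $G$ and $R$, put $\Delta=\Sigma\times D_G\times
D_R$. For a word $w=(\sigma_1,d_1,e_1)\cdots(\sigma_n,d_n,e_n)$, let
\begin{align*}
x_w&=x_0\cdot(\sigma_1,d_1)\cdots(\sigma_n,d_n),\\
z_w&=z_0\cdot(\sigma_1,e_1)\cdots(\sigma_n,e_n).
\end{align*}
The \emph{safety language} $K_{(G,R)}$ consists of all $w\in\Delta^*$
such that either $x_w$ is undefined, or $x_w$ and $z_w$ are defined and
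$(x_w,z_w)\in\Wup$.
\end{myDef}

An automaton with one initial state has an indexing iff it has bounded
branching. Pushdown automata and nets are indexed by their rules.

\begin{myDef}\label{def-H}
For $K\subseteq\Delta^*$, the automaton $H(K)$ over $\Sigma$ has as
states the nonempty sets $U\subseteq\Delta^n$ with $n\geqslant0$. Its
initial state is $\{\varepsilon\}$. It has a transition
$U\tr{\sigma}U'$ iff

(\ref{def-H}-a) $U'=\{w(\sigma,d,\eta_w(d)):w\in U,\ d\in D_G\}$ for
some functions $\eta_w:D_G\to D_R$, and

(\ref{def-H}-b) $U'\subseteq K$.
\end{myDef}

The proof of the next lemma follows \cite{Takai21} and
\cite[Theorems 1 and 2]{WZGTZT}.

\begin{lemma}\label{lem-H}
If $G$ and $R$ are indexed and $G\sqsubseteq_{uc}R$, then
$H(K_{(G,R)})\in\MSP(G,R)$.
\end{lemma}

\begin{proof}
Write $K=K_{(G,R)}$ and $H=H(K)$. Since $G\sqsubseteq_{uc}R$, we have
$\varepsilon\in K$. So every reachable state $U$ is a subset of $K$. If
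$U$ is $s$-reachable and $w\in U$, then $x_w$ is $s$-reachable whenever
it is defined.

Let $U$ be reachable, $\sigma\in\Sigma_{uc}$, $w\in U$ and $d\in D_G$.
If $x'=x_w\cdot(\sigma,d)$ is defined, then $(x_w,z_w)\in\Wup$, and we
choose $\eta_w(d)=e$ with $(x',z_w\cdot(\sigma,e))\in\Wup$. Otherwise
we choose $\eta_w(d)$ arbitrarily. This gives a $\sigma$-transition of
$U$, so $H$ is admissible.

Relate $(U,x_w)$ to $z_w$ whenever $U$ is reachable, $w\in U$ and $x_w$
is defined. Let $(U,x_w)\tr{\sigma}(U',x')$, say
$x'=x_w\cdot(\sigma,d)$. Then $U'$ contains a word $w'=w(\sigma,d,e)$,
and $x_{w'}=x'$. Since $w'\in K$, the state $z_{w'}$ is defined, and
$z_w\tr{\sigma}z_{w'}$. Thus $H||G\sqsubseteq R$.

Finally let $S\in\SP(G,R)$, with a simulation $\Phi$ from $S||G$ to
$R$. Relate $y$ to $U$ if both are $s$-reachable for some $s$, and
$((y,x_w),z_w)\in\Phi$ for all $w\in U$ for which $x_w$ is defined.
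Every initial state of $S$ is related to $\{\varepsilon\}$. Let $y$ be
related to $U$ and let $y\tr{\sigma}y'$. If $w\in U$ and
$x'=x_w\cdot(\sigma,d)$ is defined, then $\Phi$ provides a state
$z'=z_w\cdot(\sigma,e)$ with $((y',x'),z')\in\Phi$. As $(y',x')$ is
reachable, Lemma~\ref{lem-proj} gives $(x',z')\in\Wup$. Put
$\eta_w(d)=e$, and choose the remaining values arbitrarily. The
resulting set $U'$ is a $\sigma$-successor of $U$ and $y'$ is related
to it. Hence $S\sqsubseteq H$, and so $S||G\sqsubseteq H||G$.
\end{proof}

We now realize $H(K)$ by transducers. The state will be a table of all
words of $\Delta^*$ up to some length, each labeled in advance with its
membership in $K$. An event then only moves marks within the table.
While one table is in use, a table of twice the depth is built inside
it.

\begin{theorem}\label{th-rational}
From an evaluator for $K\subseteq\Delta^*$ one can construct an
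image-finite rational automaton $S$ with one initial state that is
simulation equivalent to $H(K)$. If the evaluator is deterministic,
then the reachable parts of $S$ and $H(K)$ are isomorphic.
\end{theorem}

\begin{proof}
Add to the evaluator a new state outside $\Acc$. For each
$\delta\in\Delta$, give every state without a $\delta$-transition a
$\delta$-transition to the new state. Domains of rational relations are
regular, so the result is again an evaluator for $K$, and determinism
is preserved. Now the evaluator never blocks.

\emph{States.} A state of $S$ is a header followed by a table. The
header holds a number $h$ in unary, a cursor on this unary word, and a
program counter with finitely many values. In a reachable state, the
table has a depth $N$ with $h\leqslant N\leqslant2h$. It lists one
\emph{record} for each $w\in\Delta^*$ with $|w|\leqslant N$, in
lexicographic order, each word preceding its extensions. This order has
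the following property.

(P) If $j\leqslant|w|$, then the last record at or before that of $w$
whose word has length $j$ is the record of the prefix of $w$ of length
$j$.

The record of $w$ holds the last letter of $w$ (if any) and four bits:
\emph{marked}, \emph{label}, \emph{new} and \emph{open}. It also holds
four fields of unbounded length. These are the \emph{height} $N-|w|$ in
unary, a unary \emph{timer}, an \emph{address} in $\Delta^*$, and a
\emph{value}, which is used for a state of the evaluator. Letters of
the height can be crossed out, without changing the number it denotes.
A record that is not new is \emph{old}. After $n$ events the following
will hold.

(I1) The number $h$ is the least power of two greater than $n$. The old
records are those with $|w|\leqslant h$, and the timer of an old record
is $\max(|w|-n,0)$.

(I2) The words of the marked records form a nonempty set
$U\subseteq\Delta^n$.

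(I3) If an old record with $w\neq\varepsilon$ has label $1$, then
$w\in K$.

In the initial state $h=N=1$, all records are old, only $\varepsilon$
is marked, and the timers are as in (I1). The label of
$\delta\in\Delta$ is $1$ iff $\delta\in K$, which is decidable. The
program counter is at the start of the background program below.

Each transition will be a composition of a fixed number of
\emph{passes}, each of which is a rational relation. A pass may use any
regular test on a record or on the whole word, by guessing the outcome
and then checking it.

\emph{The event pass for $\sigma$.} By (I1), we have $n<h$, and the old
records with timer $1$ are exactly those with $|w|=n+1$. So for a
marked $w$, the records of the words $w\delta$ are the first $|\Delta|$
old records with timer $1$ after that of $w$. At each marked record
$w$, the pass removes the mark and guesses a function
$\eta_w:D_G\to D_R$, which it keeps in its finite control. It marks the
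records $w(\sigma,d,\eta_w(d))$ for $d\in D_G$, and rejects if one of
them has label $0$. It also decreases all nonzero timers of old records
by one.

\emph{The background program.} This program starts with $N=h$ and runs
through the following steps. Its loops are counted by moving the cursor
along the header.

(B1) Repeat the following pass $h$ times. After each record of height
$0$, insert $|\Delta|$ records, one for each last letter. They are new
and unmarked, their other bits are $0$, and their fields are empty.
Increase the height of all other records by one. After this loop,
$N=2h$.

(B2) In one pass, make all records not open, restore all crossed-out
letters, empty all addresses, and set all values to the initial state
of the evaluator.

(B3) Repeat the following pass $2h$ times. A record is \emph{selected}
if it is not open and all letters of its height are crossed out. Each
selected record becomes open. Each open record, including those just
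selected, looks at the last selected record at or before it. It puts
that record's letter at the front of its own address. If that record is
new, it also increases its own timer by one. Each record that is still
not open crosses out one more letter of its height.

This pass only has to remember one letter and one bit of the last
selected record. In round $j=0,\dots,2h-1$, the selected records are
those of height $j$, and the open records are those with
$|w|\geqslant2h-j$. By (P), each open record $w$ receives letter number
$2h-j$ of $w$. So after (B3) the address of every record $w$ is $w$.
Its timer has been increased once for each prefix of $w$ longer than
$h$. Thus a new record has timer $|w|-h$, and the timers of old records
have not been touched.

(B4) Repeat the following pass $2h$ times. Each record with a nonempty
address removes the first letter $\delta$ of its address and replaces
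its value by a $\delta$-successor in the evaluator. This pass is
rational by closure under union, concatenation and star. After the
loop, the value of record $w$ is a $w$-reachable state of the
evaluator.

(B5) In one pass, give each new record label $1$ if its value is in
$\Acc$, and label $0$ otherwise. From then on, do nothing.

The program takes $5h+2\leqslant7h$ passes and never blocks. It changes
no marks, and no labels or timers of old records. It does not depend on
marks or timers, which are all that the event pass changes. So the two
can be interleaved freely.

\emph{Transitions.} A $\sigma$-transition of $S$ consists of the event
pass for $\sigma$, the next $14$ passes of the background program, and
a final pass. The final pass does nothing unless all timers of old
records are zero. In that case it makes all records old, doubles $h$
and restarts the background program. Each pass has finitely many
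outputs on each input, since the evaluator is image-finite. So $S$ is
an image-finite rational automaton on the regular set of words that
have the format of a header followed by records.

We check the invariants for the transition from $n$ to $n+1$ events.
The final pass acts exactly when $n+1=h$. By then the current value of
$h$ has been in force for at least $h/2$ events. So at least $7h$
background passes have been made, and the program has finished. The new
records have timers $|w|-h=|w|-(n+1)$, and those with label $1$ belong
to $K$. This gives (I1) and (I3). The event pass gives (I2).

\emph{Equivalence.} Map each reachable state of $S$ to its set $U$. The
event pass changes $U$ according to (\ref{def-H}-a), and
(\ref{def-H}-b) follows from (I3). So this map is a simulation from $S$
to $H(K)$.

For the converse, fix for each nonempty $w$ a path of the evaluator
from its initial state that is labeled $w$ and that ends in $\Acc$ if
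$w\in K$. Call a state of $S$ \emph{accurate} if it can be reached with
all choices in (B4) following these paths. In an accurate state, an old
record with $w\neq\varepsilon$ has label $1$ iff $w\in K$. Hence, if
such a state has marked set $U$ and $U\tr{\sigma}U'$, it has an
accurate $\sigma$-successor with marked set $U'$. This gives
$H(K)\sqsubseteq S$.

If the evaluator is deterministic, then all reachable states are
accurate, and everything in a state except the marks depends only on
$n$. As $U$ determines $n$, the map above is then an isomorphism of the
reachable parts.
\end{proof}

\section{Automatic Supervisors}\label{sec:automatic}

The transducers of Theorem~\ref{th-rational} insert letters throughout
a state, which synchronous transducers cannot do. Automatic automata
are preferable for analysis, since their first-order theories are
decidable \cite{KN95}, unlike those of rational automata
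\cite{Morvan00}. The next theorem removes the insertions. Its statement
does not involve control.

\begin{theorem}\label{th-auto}
From any image-finite rational automaton $S$ one can construct a
simulation equivalent automatic automaton $\widehat S$.
\end{theorem}

\begin{proof}
Let the states of $S$ be words over $\Gamma$. For each $\sigma$, take a
transducer for $\tr{\sigma}$ in which every state lies on an accepting
path and every move either reads one letter or writes one letter. A
cycle of writing moves would contradict image-finiteness. So there is a
computable constant $c$ such that at most $c$ writing moves occur in a
row.

We first pad the states, as in \cite[Section 3.1]{CM06}. Let $\diamond$
be a new letter, and let $\overline v$ be the word $v$ with all letters
$\diamond$ erased. In the transducer for $\sigma$, turn a move that
reads $\gamma$ into $\gamma/\diamond$, turn a move that writes $\gamma$
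into $\diamond/\gamma$, and add a loop $\diamond/\diamond$ at every
state. The result accepts a synchronous relation $T_\sigma$, and
\begin{equation}\label{eq-pad}
(v,v')\in T_\sigma\quad\text{implies}\quad
\overline v\tr{\sigma}\overline{v'}.
\end{equation}

A word $v$ has $|\overline v|+1$ \emph{gaps}, namely the possibly empty
blocks of $\diamond$ before, between and after its other letters. Put
$g_0=0$ and $g_{j+1}=(c+1)g_j+c$. Say that $v$ has \emph{capacity} $j$
if all its gaps have length at least $g_j$. It then has every smaller
capacity too.

\textbf{Claim.} If $v$ has capacity $j+1$ and
$\overline v\tr{\sigma}y'$, then $(v,v')\in T_\sigma$ for some $v'$ of
capacity $j$ with $\overline{v'}=y'$.

To see this, take an accepting path for $(\overline v,y')$. It writes
at most $c$ letters at each gap of $v$. The gap is long enough to hold
them with at least $g_j$ letters $\diamond$ on both sides of each.
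Placing them in this way gives $v'$. If $y'$ is empty, the only gap of
$v'$ has length $|v|\geqslant g_j$. This proves the claim.

Any fixed amount of padding may run out, so $\widehat S$ has to renew
it. Its states are the quadruples $(v,w,p,q)$ of words over
$\Gamma\cup\{\diamond\}$, written as convolutions. Here $v$ is the
working copy of a state of $S$, and $w$ is a guessed copy with more
padding. The words $p$ and $q$ are snapshots of the two copies, taken
at the time of the guess and compared one letter per event. The initial
states are the quadruples $(v,v,\varepsilon,\varepsilon)$ with
$\overline v\in Y_0$. A $\sigma$-transition from $(v,w,p,q)$ chooses
$v'$ and $w'$ with $(v,v'),(w,w')\in T_\sigma$, and then applies one of
two rules.

(A1) If $\overline p$ and $\overline q$ are nonempty and have the same
first letter, it leads to $(v',w',p',q')$, where $p'$ and $q'$ arise
from $p$ and $q$ by overwriting that first letter with $\diamond$.

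(A2) If $\overline p=\overline q=\varepsilon$, it leads to
$(w',t,w',t)$ for an arbitrary word $t$.

There are no other transitions. The rules are first-order definable
from synchronous relations, so $\widehat S$ is automatic.

To prove $\widehat S\sqsubseteq S$, put
\[
\mu(v,w,p,q)=
\begin{cases}
\overline w&\text{if }\overline p=\overline q,\\
\overline v&\text{otherwise.}
\end{cases}
\]
This maps initial states to initial states. Under (A1),
$\overline p=\overline q$ holds iff $\overline{p'}=\overline{q'}$. So
$\mu$ changes either from $\overline w$ to $\overline{w'}$ or from
$\overline v$ to $\overline{v'}$. Under (A2), $\mu$ changes from
$\overline w$ to $\overline{w'}$, whether or not
$\overline t=\overline{w'}$. By \eqref{eq-pad}, the restriction of
$\mu$ to reachable states is a simulation.

To prove $S\sqsubseteq\widehat S$, let $\ell_j(y)$ be the greatest
length of a state reachable from $y$ in exactly $j$ steps, or $0$ if
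there is none. It is finite because $S$ is image-finite. Relate $y$ to
$(v,w,p,q)$ if $\overline v=\overline w=y$, $\overline p=\overline q$
and, with $k=|\overline p|$,
\begin{itemize}
\item $v$ has capacity $k+1$, and
\item $w$ has capacity $k+2+\ell_{k+1}(y)$.
\end{itemize}
Each initial state of $S$ is related to an initial state of
$\widehat S$ with enough padding. Let $y$ be related to $(v,w,p,q)$ and
let $y\tr{\sigma}y'$. The claim gives $v'$ of capacity $k$ and $w'$ of
capacity $k+1+\ell_{k+1}(y)$, with
$\overline{v'}=\overline{w'}=y'$.

If $k>0$, apply (A1). The new value of $k$ is $k-1$, and
$\ell_k(y')\leqslant\ell_{k+1}(y)$, so $y'$ is related to the new
state. If $k=0$, apply (A2). The new value of $k$ is $k'=|y'|$. Since
$k'\leqslant\ell_1(y)$, the word $w'$ has capacity $k'+1$. Choose $t$
with $\overline t=y'$ and capacity $k'+2+\ell_{k'+1}(y')$. Then $y'$ is
related to $(w',t,w',t)$, as required.
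\end{proof}

A wrong guess in either construction may block an uncontrollable event.
This is easy to repair. Let $S^+$ be $S$ with one more state $\bot$,
and with transitions $y\tr{\sigma}\bot$ for all $\sigma\in\Sigma_{uc}$
and all states $y$, including $\bot$. If $S$ is image-finite, rational
or automatic, then so is $S^+$.

\begin{lemma}\label{lem-sink}
If $H\in\MSP(G,R)$ and $S$ is simulation equivalent to $H$, then
$S^+\in\MSP(G,R)$.
\end{lemma}

\begin{proof}
Clearly $S^+$ is admissible and
$H||G\sqsubseteq S||G\sqsubseteq S^+||G$. It remains to show
$S^+||G\sqsubseteq H||G$. Let $\Psi$ be a simulation from $S$ to $H$.
Relate $(y,x)$ to $(U,x)$ if the latter is reachable in $H||G$, and
either $(y,U)\in\Psi$ or $y=\bot$. A step that uses a transition of $S$
is matched through $\Psi$. A step into $\bot$ carries an uncontrollable
event enabled at $x$, and it is matched because $H$ is admissible.
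\end{proof}

We can now state the main result.

\begin{theorem}\label{th-main}
Let $G$ and $R$ be indexed automata with $G\sqsubseteq_{uc}R$, and let
$K_{(G,R)}$ be context-sensitive. Then $\MSP(G,R)$ contains an
image-finite rational automaton, and it contains an automatic
automaton. Both can be constructed from an evaluator or a linear
bounded acceptor for $K_{(G,R)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-H}, $H(K_{(G,R)})\in\MSP(G,R)$. By (\ref{prop-cs}-b)
and Theorems~\ref{th-rational} and~\ref{th-auto}, it is simulation
equivalent to an image-finite rational automaton $S$ and to an
automatic automaton $\widehat S$. Apply Lemma~\ref{lem-sink} to both.
\end{proof}

\begin{corollary}\label{cor-classes}
Let $G$ and $R$ have one initial state each, let $G\sqsubseteq_{uc}R$,
and suppose that

(\ref{cor-classes}-a) one of them is a pushdown automaton and the other
is finite, or

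(\ref{cor-classes}-b) both are visibly pushdown over the same partition
of $\Sigma$, or

(\ref{cor-classes}-c) one of them is a Petri net and the other is
finite, or

(\ref{cor-classes}-d) both are one-counter nets.

\noindent Then an image-finite rational member and an automatic member
of $\MSP(G,R)$ can be computed from $G$ and $R$.
\end{corollary}

\begin{proof}
The set $\Wup$ is the winning region of the defender in the simulation
game restricted to $\Sigma_{uc}$. The attacker wins that game by
reaching a position in which the defender cannot answer.

In case (a), this is a reachability game on a pushdown graph. The same
holds in case (b) once the two stacks, which have equal heights, are
written on two tracks \cite{Srba09}. The winning regions of such a game
are effectively regular sets of configurations \cite{Cachat02}.

In case (c), fix a state of the finite automaton. If the net is the
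plant, the markings that lose for the defender form an upward closed
set whose minimal elements are computable \cite{ACJT96}. If the net is
the specification, the game is single-sided, and the same holds for the
winning markings \cite[Theorem 3]{AMSS13}. These sets are regular when
a marking is written as a list of unary numbers.

So in cases (a)--(c), pairs $(x_w,z_w)$ can be written as words, with a
flag for each undefined component, in such a way that the condition
defining $K_{(G,R)}$ is regular. Applying a given pair of rules to such
a word is a rational function. This yields a deterministic evaluator.

In case (d), $\Wup$ is effectively semilinear \cite{HLMT16}. The
counter values in $x_w$ and $z_w$ are $O(|w|)$, so $K_{(G,R)}$ is
accepted in linear space. In all cases Theorem~\ref{th-main} applies.
\end{proof}

In cases (a)--(c) the evaluator is deterministic. The rational
supervisor of Theorem~\ref{th-rational} is then an exact copy of
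$H(K_{(G,R)})$ on reachable states and needs no state $\bot$. Finite
sets of initial states cause no difficulty. Make them the successors of
a new initial state under a new uncontrollable event, and start the
resulting supervisor in the states reached by that event.

The plant of Example~\ref{ex-main} falls under case (a). By
Theorem~\ref{th-lower}, the two supervisors in the corollary therefore
cannot always be taken equal, and $\widehat S$ in
Theorem~\ref{th-auto} cannot always be image-finite. The length of the
states cannot be improved substantially either. A transition of an
image-finite rational automaton takes a word of length $l$ to one of
length at most $c(l+1)$. So our rational supervisor uses words of
length $2^{O(n)}$ after $n$ events. By (\ref{th-lower}-a), any encoding
by words over a finite alphabet needs length $\Omega(2^n)$ for that
example.

For deterministic specifications, context-sensitivity gives an exact
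criterion, with no assumption on the plant. Let $L^\uparrow$ be the
union of the languages $L(S||G)$ over all $S\in\SP(G,R)$.

\begin{corollary}\label{cor-det}
Let $R$ be deterministic and $G\sqsubseteq_{uc}R$. The following are
equivalent.

(\ref{cor-det}-a) $\MSP(G,R)$ contains a rational automaton.

(\ref{cor-det}-b) $\MSP(G,R)$ contains an image-finite rational
automaton and an automatic automaton.

(\ref{cor-det}-c) $L^\uparrow=K\cap L(G)$ for some context-sensitive
language $K$.
\end{corollary}

\begin{proof}
Clearly (b) implies (a). If $S\in\MSP(G,R)$, then
$L^\uparrow=L(S)\cap L(G)$. So (a) implies (c) by (\ref{prop-cs}-a).

Assume (c). Take one-element index sets in Definition~\ref{def-H}, so
that $\Delta$ is a copy of $\Sigma$. Then $H=H(K)$ is deterministic,
and its traces are the words all of whose nonempty prefixes lie in $K$.
Since $L^\uparrow$ is nonempty and prefix closed,
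$L(H||G)=L^\uparrow\subseteq L(R)$. As $R$ is deterministic,
$H||G\sqsubseteq R$.

Let $(\{s\},x)$ be reachable in $H||G$, and let $x$ enable
$\sigma\in\Sigma_{uc}$. Some solution $S$ has an $s$-reachable state
$y$, and then $(y,x)$ is reachable in $S||G$. So
$s\sigma\in L^\uparrow$, and $H$ is admissible. For any solution $S$,
relating each $s$-reachable $(y,x)$ to $(\{s\},x)$ shows that
$S||G\sqsubseteq H||G$. Thus $H\in\MSP(G,R)$, and (b) follows as in the
proof of Theorem~\ref{th-main}.
\end{proof}

\section{On the Assumptions}\label{sec:limits}

Two examples show that the synthesis results fail for slightly larger
classes. In the first, the plant has a single infinitely branching
state, and no maximally permissive supervisor can have finite words as
its states.

\begin{example}\label{ex-uncountable}
Take $\Sigma$ and $R$ from Example~\ref{ex-main}, and fix
$\gamma\in A$. The plant $G_1$ has transitions $x_0\tr{b}n$ for all
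integers $n\geqslant0$, and $n\tr{\gamma}\max(n-1,-1)$ for all
$n\geqslant-1$. For $i=0,1$, the event $c_i$ leads from $0$ to a state
with only a $u_i$-loop, and from every other $n$ to a deadlock. This
plant is automatic, and $G_1\sqsubseteq_{uc}R$.

For $f:\mathbb N\to\{0,1\}$, let $S_f$ be the tree of prefixes of the
words $b\gamma^nc_{f(n)}$, with $u_0$- and $u_1$-loops at the leaves.
It is a solution, since $R$ can answer the move to $n$ by $z^{f(n)}$.
Hence any $S\in\MSP(G_1,R)$ has a $b$-reachable state $y_f$ whose
traces include all words $\gamma^nc_{f(n)}$. No $b$-reachable state $y$
has both traces $\gamma^nc_0$ and $\gamma^nc_1$. Otherwise, by
admissibility, neither $z^0$ nor $z^1$ would simulate $(y,n)$. So the
states $y_f$ are pairwise distinct, and $S$ is uncountable.

The same happens under partial observation in the sense of
\cite{LT22}, where an unobservable event may not change the state of
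the supervisor. Replace the transitions of $x_0$ by
$x_n\tr{\tau}x_{n+1}$ and $x_n\tr{b}n$ for $n\geqslant0$, where $\tau$
is unobservable and uncontrollable. Add $\tau$-loops at $z$ and at the
root of $S_f$. Again $(y,n)$ is reachable for every $b$-reachable $y$
and every $n\geqslant0$, so the argument is unchanged. The plant is now
a deterministic one-counter automaton.
\end{example}

The second example adds zero tests to case (\ref{cor-classes}-d). It
uses the standard division of a two-counter machine between two
one-counter automata.

\begin{example}
Take a deterministic two-counter machine for which halting from the
counter values $(n,0)$ is undecidable. The plant counts controllable
events $a$, and after a controllable event $b$ it runs the machine,
storing the first counter. Each instruction, including the halting
instruction, is an uncontrollable event. At a test of the second
counter, the plant offers one such event for each outcome. The
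specification stores the second counter. It allows everything once an
outcome has been reported wrongly, and until then it forbids only
halting.

Both are deterministic one-counter automata. The problem is solvable,
and $a^nb\in L^\uparrow$ iff the machine does not halt from $(n,0)$.
So $L^\uparrow$ is not recursively enumerable. Since $L(G)$ is
decidable, no maximally permissive supervisor has recursively
enumerable sets of transitions and initial states.
\end{example}

\section{Conclusion}\label{sec:conc}

Of the two kinds of finite representation suggested in \cite{WZGTZT},
rational rewriting suffices for all the classes in
Corollary~\ref{cor-classes}, whereas pushdown automata fail already for
a visibly pushdown plant and a three-state specification. For these
classes a maximally permissive supervisor can be computed, and it can
be made image-finite or automatic, but not always both. Although
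synthesis is effective, Theorem~\ref{th-undec} shows that no algorithm
recognizes maximally permissive supervisors for visibly pushdown plants
and finite specifications, even among the finite supervisors.

For nondeterministic specifications, our condition is only shown to be
sufficient, and specifications without bounded branching are not
covered. A first step towards them would be to settle the following.

\textit{Question}: Is every rational automaton, image-finite or not,
simulation equivalent to an automatic one?

\end{document}
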